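# MINIMAX RATES AND EXACT CONSTANTS FOR SUPERSMOOTH DECONVOLUTION AT A KNOWN BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the $l$-th derivative of a density $f$ on $[0,\infty)$ from $n$ observations contaminated by errors with a known distribution, supersmooth of order $\beta$. When $f^{(k)}$ is bounded, $k>l$, the mean squared error $(\log n)^{-2(k-l)/\beta}$ has been regarded as optimal near the boundary. We show that it is not: a kernel-type estimator attains $(\log n)^{-2(k-l)(1+1/\beta)}$ at the origin. We bound its risk at every $x\ge0$ and prove that the bound is of minimax order, uniformly in $x$, if the error has a moment of some positive order. For symmetric stable errors, including normal and Cauchy errors, we also find the exact asymptotic minimax risk at the origin. The results extend, with modified exponents, to $f^{(k)}\in L^p$, $p>1$.

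*Key words and phrases:* Deconvolution, boundary effects, minimax risk, Hankel transform, obstacle problem.

## 1. Introduction

Suppose that we observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$. The error $\epsilon$ is independent of $X$ and has a known characteristic function $\phi_\epsilon$, and $X$ has an unknown density $f$ on $[0,\infty)$. Fix integers $0\le l<k$ and numbers $1<p\le\infty$, $L>0$. Let $\mathcal F$ be the class of densities on $[0,\infty)$ such that $f^{(k-1)}$ is locally absolutely continuous there and $\|f^{(k)}\|_{L^p(0,\infty)}\le L$. No condition is placed on $f(0)$ or on the right tail. We study

$$\mathcal R_n(x)=\inf_{\hat T}\sup_{f\in\mathcal F}E|\hat T-f^{(l)}(x)|^2,\qquad x\ge0,$$

where the infimum is over all estimators. Throughout, $\rho=k-l-1/p$.

For densities on the whole line with a bounded $k$-th derivative, and errors supersmooth of order $\beta$, the optimal mean squared error is

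$$(\log n)^{-2(k-l)/\beta};\tag{1.1}$$

see Carroll and Hall (1988) and Fan (1991). Zhang and Karunamuni (2000) considered the half-line, motivated by line transect sampling, in which animal abundance is proportional to $f(0)$. Their Theorem 1 states the rate (1.1) at the boundary points $x=c(\log n)^{-1/\beta}$, and their Remark 4 declares it optimal because truncation cannot make the problem easier. Zhang and Karunamuni (2009) later constructed deconvolution boundary kernels.

Other work has used support information in different ways. Mabon (2016) treated nonnegative signals and errors by Laguerre expansions. Goldenshluger and Tsybakov (2004) estimated an unknown endpoint. Closest in spirit is Meister (2007), who showed that compact support, or fast decay of the tails, improves the rate for the integrated risk. Exact constants on the whole line, for supersmooth densities, were found by Butucea and Tsybakov (2008). We know of no earlier improvement of (1.1) that uses only the constraint $X\ge0$.

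That constraint does make the problem easier. Put

$$h_n(x)=\min\Big\{(\log n)^{-1/\beta},\ (\log n)^{-1-1/\beta}+x^{1/2}(\log n)^{-(1+1/\beta)/2}\Big\}.\tag{1.2}$$

For supersmooth errors with $\phi_\epsilon\neq0$ we prove that $\mathcal R_n(x)\le Ch_n(x)^{2\rho}$ for all $x\ge0$. If the error also has a moment of positive order, the reverse inequality holds with another constant. For $p=\infty$ this improves (1.1) by a power of $\log n$ at every boundary point. When $\beta>1$ it does so at every fixed $x>0$ as well. For example, take normal errors, $k=2$, $l=0$ and $p=\infty$, so that (1.1) is $(\log n)^{-2}$. The minimax rates are as follows.

| $x=0$ | $x=c(\log n)^{-1/2}$, $c>0$ | fixed $x>0$ | $x\ge(\log n)^{1/2}$ |
|---|---|---|---|
| $(\log n)^{-6}$ | $(\log n)^{-4}$ | $(\log n)^{-3}$ | $(\log n)^{-2}$ |

Section 2 defines the estimator, and Section 3 bounds its risk. Section 4 proves the lower bound. Section 5 determines the exact asymptotics of $\mathcal R_n(0)$ for symmetric stable errors.

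## 2. The estimator

ASSUMPTION 1. (i) $\phi_\epsilon(t)\ne0$ for all $t$. (ii) For some $\beta,c_1,c_2>0$ and all large $|t|$,
$$c_1|t|^\beta\le-\log|\phi_\epsilon(t)|\le c_2|t|^\beta .$$

Condition (ii) is weaker than supersmoothness in the sense of Fan (1991). We write $V^*(t)=\int e^{-itu}V(u)du$. The letters $c,C$ denote positive constants that do not depend on $n$, $x$, $f$, or the tuning parameters $\tau>0$ and $M\ge1$.

We seek a kernel whose frequencies lie in $[-\tau,\tau]$, but whose width on $[0,\infty)$ is much smaller than $1/\tau$. It is allowed to be exponentially large on the negative axis, where $X$ has no mass. Let

$$K(s)=\Big(\frac{\sin(s/r)}{s/r}\Big)^r,\qquad r=8k+8 .$$

This function is even and entire, is nonnegative on $\mathbb R$, and satisfies $|K(s)|\le C(1+|s|)^{-r}e^{|\mathrm{Im}\,s|}$. For $u\ge0$ put

$$\theta(u)=(u^2+2Mu)^{1/2},\qquad b(u)=\frac{1+\theta(u)}{u+M}=\frac{1+\theta}{(\theta^2+M^2)^{1/2}}\le\sqrt2 .$$

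For $0\le u_0\le M$, let $\theta_0=\theta(u_0)$, $b_0=b(u_0)$ and

$$W(u)=K(\theta(u)-\theta_0)+K(\theta(u)+\theta_0).\tag{2.1}$$

Being even in $\theta$, $W$ is an entire function of $u$. For $u_0>M$, let $b_0=1$ and $W(u)=K(u-u_0)$. In both cases write $\xi=\xi(u)=(u-u_0)/b_0$, and note that

$$b_0\asymp\min\{1,\ M^{-1}+(u_0/M)^{1/2}\}.\tag{2.2}$$

To estimate $f^{(l)}(x)$, take $u_0=\tau x$ and $h=b_0/\tau$. Define

$$S=\Big(b_0^{-1}\int_0^\infty\xi^{i+j}W(u)du\Big)_{0\le i,j<k},\qquad P(\xi)=l!\sum_{j<k}(S^{-1})_{lj}\,\xi^j,$$

$$K_x(y)=h^{-l-1}P\Big(\frac{y-x}h\Big)W(\tau y).$$

The estimator is

$$\tilde f_n^{(l)}(x)=\frac1n\sum_{j=1}^ng_x(Y_j),\qquad g_x(y)=\frac1{2\pi}\int_{-\tau}^{\tau}e^{ity}\frac{K_x^*(t)}{\phi_\epsilon(t)}dt.\tag{2.3}$$

*Remark 1.* The factor $P$ is the usual local polynomial correction (Fan and Gijbels (1996)). Functions of $\{(u+M)^2-M^2\}^{1/2}$ are familiar from Dolph–Chebyshev designs (Dolph (1946)). The shape of (2.2) resembles the Nikolskii–Timan endpoint effect in polynomial approximation (DeVore and Lorentz (1993)).

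## 3. Asymptotic results

LEMMA 1. *Let $u_0\le M$, and put $\Delta(u)=1+|\theta(u)-\theta_0|$ for $u\ge0$.*

(i) *We have $\Delta^{-2}\le b(u)/b_0\le\Delta^2$, $|\xi|\le\Delta^3$, $0\le W\le C\Delta^{-r}$ and $\int_0^\infty\Delta^{-4}du\le2b_0$. Moreover, $W\ge K(1)$ on $[u_0,u_0+b_0/4]$.*

(ii) *If $u\ge0$, $u'\in\mathbb C$ and $|u'-u|\le b(u)/6$, then $u'^2+2Mu'$ has a square root $\theta'$ with $|\theta'-\theta(u)|\le1$.*

(iii) *Let $V=P_0(\xi)W$, where $P_0$ is a polynomial of degree at most $2k$ with coefficients bounded by a constant. Then $V\in L^1(\mathbb R)$, $V^*$ vanishes outside $[-1,1]$, and $|V^*|\le CM^{4k+1}e^M$.*

*For $u_0>M$, (i) and (iii) hold with $b\equiv1$ and $\Delta=1+|u-u_0|$.*

PROOF. The case $u_0>M$ is immediate, so let $u_0\le M$.

(i) As functions of $\theta$, both $1+\theta$ and $(\theta^2+M^2)^{1/2}$ are at least 1 and are 1-Lipschitz. Each therefore changes by a factor of at most $\Delta$ between $\theta_0$ and $\theta$, which bounds $b/b_0$. Since $du/d\theta=\theta/(u+M)\le b(u)\le b_0\Delta^2$, the bounds on $\xi$ and on the integral follow. The upper bound on $W$ holds because $\theta+\theta_0\ge|\theta-\theta_0|$. As $\theta$ runs over $[\theta_0,\theta_0+1]$, we have $W\ge K(1)$, and $u$ increases by at least $(\theta_0+1/2)/\{2(u_0+M)\}\ge b_0/4$.

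(ii) We have
$$|\theta'^2-\theta^2|\le\frac b6\Big\{2(u+M)+\frac b6\Big\}\le\frac{1+\theta}2 .$$
Choose $\mathrm{Re}\,\theta'\ge0$. Then $|\theta'+\theta|\ge\max(\theta,|\theta'-\theta|)$. Use the first term of the maximum if $\theta\ge1$, and the second otherwise.

(iii) For complex $u$ we have $|\theta|\le|u|+M$, so $V$ has exponential type at most 1. Note that $b_0\ge1/(2M)$. We bound $V$ on three intervals.

- On $[0,\infty)$, part (i) gives $|V|\le C\Delta^{6k-r}$.
- On $[-2M,0]$, we have $|\theta|\le M$ and $|\xi|\le6M^2$, so $|V|\le CM^{4k}e^M$.
- For $u=-2M-u'$ with $u'\ge0$, we have $W(u)=W(u')$ and $|\xi(u)|\le\Delta(u')^3+8M^2$.

Hence $V$ is bounded and $\|V\|_1\le CM^{4k+1}e^M$. The Paley–Wiener theorem gives the support of $V^*$. This completes the proof.

LEMMA 2. *Under Assumption 1(i), for all $f\in\mathcal F$ and $x\ge0$,*

$$E|\tilde f_n^{(l)}(x)-f^{(l)}(x)|^2\le Ch^{2\rho}+\frac{C\tau^{2l+1}M^{10k+2}e^{2M}}{n\min_{|t|\le\tau}|\phi_\epsilon(t)|^2}.\tag{3.1}$$

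PROOF. By Lemma 1(i), $S$ dominates the positive definite matrix $K(1)(\int_0^{1/4}\xi^{i+j}d\xi)_{i,j}$. So $P$ has bounded coefficients. By Lemma 1(iii), $K_x^*$ is supported in $[-\tau,\tau]$, and Fourier inversion gives $Eg_x(Y)=\int_0^\infty K_xf$.

By construction, $\int_0^\infty K_x(y)(y-x)^jdy=l!\,\delta_{jl}$ for $j<k$. By Hölder's inequality, $f(y)$ differs from its Taylor polynomial of degree $k-1$ at $x$ by at most $L|y-x|^{k-1/p}$. The absolute bias is therefore at most

$$Lh^\rho b_0^{-1}\int_0^\infty|P(\xi)||\xi|^{k-1/p}W\,du\le Ch^\rho b_0^{-1}\int_0^\infty\Delta^{6k-r}du\le Ch^\rho .$$

On $[y,y+1]$, the Taylor polynomial of $f$ at $y$ has $L^1$ norm at most $1+L$. Its coefficients are thus bounded, and so $f\le C$. The density of $Y$ obeys the same bound, whence the variance is at most $Cn^{-1}\|g_x\|_2^2$. Finally, Lemma 1(iii) and $b_0\ge1/(2M)$ give $|K_x^*|\le C\tau^lM^{5k+1}e^M$. Parseval's identity completes the proof.

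THEOREM 1. *Let Assumption 1 hold. Take $M=1+\frac18\log n$ and $\tau=\{\log n/(8c_2)\}^{1/\beta}$. Then, for all large $n$ and all $x\ge0$,*

$$\sup_{f\in\mathcal F}E|\tilde f_n^{(l)}(x)-f^{(l)}(x)|^2\le Ch_n(x)^{2\rho}.$$

PROOF. We have $\min_{|t|\le\tau}|\phi_\epsilon(t)|\ge cn^{-1/8}$, so the last term of (3.1) is at most $Cn^{-1/2}(\log n)^C$. By (2.2), $h\asymp h_n(x)\ge c(\log n)^{-1-1/\beta}$. The first term therefore dominates.

*Remark 2.* The estimator does not depend on $L$ or $p$. It also covers ordinary smooth errors. If $|\phi_\epsilon(t)|\ge c(1+|t|)^{-\beta}$ and $p=\infty$, take $M=1$ and $\tau=n^{1/(2k+2\beta+1)}$. Then (3.1) gives the rate $n^{-2(k-l)/(2k+2\beta+1)}$ stated in Theorem 2 of Zhang and Karunamuni (2000), uniformly in $x\ge0$. We use no result from that paper. For $l\ge1$, its expansion (2.1) omits the terms produced by the jump of $f$ at the origin.

## 4. The optimal local rate

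Fan's (1991) perturbations have Fourier transforms that vanish on an interval, so they cannot be supported on a half-line. We replace them by modulated Bessel functions. We use the standard facts

$$|J_0(s)|\le C(1+|s|)^{-1/2}e^{|\mathrm{Im}\,s|},\qquad J_0(s)=\Big(\frac2{\pi s}\Big)^{1/2}\{\cos(s-\pi/4)+o(1)\}\quad(s\to+\infty),$$

and, for $\lambda>0$ and $\mathrm{Re}\,z>0$,

$$\int_0^\infty e^{-zu}J_0(\lambda\theta(u))du=\frac{\exp\{Mz-M(z^2+\lambda^2)^{1/2}\}}{(z^2+\lambda^2)^{1/2}};\tag{4.1}$$

see Abramowitz and Stegun (1964), Sections 9.2 and 29.3.

Let $u_0\le M$. There is a $\lambda\in[5,6]$ such that $(1+\theta_0)^{1/2}|J_0(\lambda\theta_0)|\ge c$. For large $\theta_0$ this follows from the asymptotic formula. For bounded $\theta_0$ it holds because $\max_\lambda|J_0(\lambda\theta_0)|$ is positive and continuous in $\theta_0$.

Let $V=\xi^lW$. When $u_0=M$, we also allow $V=(u/M)^k\xi^lW$. Since then $u/M=1+b_0\xi/M$, Lemma 1(iii) applies to both choices. Put

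$$F(u)=(1+\theta_0)^{1/2}V(u)J_0(\lambda\theta(u))\,1\{u\ge0\}.$$

LEMMA 3. (i) *$|F^{(j)}(u)|\le Cb_0^{-j}(1+|\xi|)^{-2}$ for $u\ge0$ and $0\le j\le k$.*

(ii) *$|F^{(l)}(u_0)|\ge cb_0^{-l}$.*

(iii) *$|F^*(t)|\le Ce^{-2M}$ for $|t|\le2$.*

PROOF. On $[0,\infty)$, $F$ agrees with an entire function. On the disc $|u'-u|\le b(u)/6$, Lemma 1(i) and (ii) give, with $\Delta=\Delta(u)$,

$$|\xi(u')|\le2\Delta^3,\qquad|W(u')|\le C\Delta^{-r},\qquad|J_0(\lambda\theta')|\le C\Delta^{1/2}(1+\theta_0)^{-1/2}.$$

Cauchy's inequality yields $|F^{(j)}(u)|\le Cb_0^{-j}\Delta^{8k+1-r}\le Cb_0^{-j}\Delta^{-6}$, which implies (i).

For (ii), note that $F^{(l)}(u_0)=l!\,b_0^{-l}(1+\theta_0)^{1/2}W(u_0)J_0(\lambda\theta_0)$ and $W(u_0)\ge1$.

For (iii), insert $V(u)=(2\pi)^{-1}\int_{-1}^1V^*(s)e^{isu}ds$ into $\int e^{-(\delta+it)u}F(u)du$. Apply (4.1) with $z=\delta+i(t-s)$ and let $\delta\downarrow0$. Since $|t-s|\le3$ and $\lambda\ge5$, the limit of (4.1) has modulus at most $e^{-4M}$. As $\theta_0\le2M$, Lemma 1(iii) gives $|F^*(t)|\le CM^{4k+2}e^{-3M}$. This completes the proof.

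We use Le Cam's two-point bound in the following form. If $f_\pm\in\mathcal F$ produce samples whose laws are at total variation distance $d_n$, then

$$\mathcal R_n(x)\ge\tfrac14|f_+^{(l)}(x)-f_-^{(l)}(x)|^2(1-d_n).\tag{4.2}$$

To see this, integrate the sum of the two squared errors against the minimum of the two likelihoods.

Our reference density is
$$f_0(y)\propto\{1+(y-x)^2/\sigma^2\}^{-1},\qquad y\ge0.$$
Uniformly in $x$, it satisfies $\|f_0^{(k)}\|_p\le C\sigma^{1/p-k-1}$, and for fixed $\sigma$ it satisfies $f_0(y)\ge c(1+|y-x|)^{-2}$. For a function $\psi$ we write $\psi_Y(y)=E\psi(y-\epsilon)$.

THEOREM 2. *Let Assumption 1 hold, and let $E|\epsilon|^\alpha<\infty$ for some $\alpha>0$. Then, for all large $n$ and all $x\ge0$,*

$$ch_n(x)^{2\rho}\le\mathcal R_n(x)\le Ch_n(x)^{2\rho}.$$

PROOF. Only the lower bound remains. We may assume $\alpha\le1$. Take

$$M=(3+1/\alpha)\log n,\qquad\tau=(M/c_1)^{1/\beta},\qquad u_0=\min(\tau x,M),\qquad h=b_0/\tau .$$

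Then $h\asymp h_n(x)$. Use the first choice of $V$ if $\tau x\le M$, and the second otherwise. For a small constant $c_0$, set

$$\psi(y)=c_0h^{k-1/p}F(u_0+\tau(y-x)).$$

This function vanishes for $y<0$. If $\tau x>M$, it starts at the point $x-M/\tau>0$, where it has a zero of order at least $k$. In both cases, therefore, $\psi^{(k-1)}$ is locally absolutely continuous on $[0,\infty)$.

Lemma 3 gives $|\psi^{(l)}(x)|\ge ch^\rho$, $|\psi^*(t)|\le Ce^{-2M}$ for $|t|\le2\tau$, and

$$|\psi^{(j)}(y)|\le Cc_0h^{k-j-1/p}(1+|y-x|/h)^{-2},\qquad y\ge0,\ j\le k.$$

Choose $c_0$ and $\sigma$ so that $\|\psi^{(k)}\|_p$ and $\|f_0^{(k)}\|_p$ are at most $L/3$. Let $a=\int\psi=O(e^{-2M})$. For large $n$ we have $|\psi|\le f_0/2$, and thus

$$f_\pm=(1\mp a)f_0\pm\psi\in\mathcal F,\qquad|f_+^{(l)}(x)-f_-^{(l)}(x)|\ge ch^\rho .$$

For $|t|\ge2\tau$ we have $|\phi_\epsilon(t)|\le e^{-M}$. Parseval's identity therefore gives $\|\psi_Y\|_2\le Ce^{-M}$. With $\Lambda=n^{2/\alpha}$, split the $L^1$ norm at $|y-x|=2\Lambda$ to obtain

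$$\|\psi_Y\|_1\le2\Lambda^{1/2}\|\psi_Y\|_2+\int_{|y-x|>\Lambda}|\psi|+\|\psi\|_1P(|\epsilon|>\Lambda)=O(n^{-2}).$$

Hence $d_n\le n(|a|+\|\psi_Y\|_1)\to0$ uniformly in $x$, and (4.2) completes the proof.

## 5. The case of $x=0$

In this section the error is symmetric stable.

ASSUMPTION 2. $\phi_\epsilon(t)=\exp(-|t|^\beta/\gamma)$, where $0<\beta\le2$ and $\gamma>0$.

Put $m=\frac12\log n$ and $T=(\gamma m)^{1/\beta}$. The exact risk involves two constants. The first measures the information supplied by the error law, and the second solves a limiting extremal problem. Following Donoho and Liu (1991), we obtain a linear estimator by duality. The use of complex analysis to evaluate such dual problems is in the spirit of Polyanskiy and Wu (2019).

Let $\mathbb H=\{\mathrm{Re}\,z>0\}$, $\mathbb D=\{z\in\overline{\mathbb H}:|z|\le1\}$ and $Q(z)=\min(0,|z|^\beta-1)$.

- If $\beta<2$, let $Z=i\mathbb R$, and let $U$ be the Poisson integral in $\mathbb H$ of the boundary values $Q(it)$.
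- If $\beta=2$, let $Z=\overline{\mathbb H}$, and let $U$ be the largest subharmonic function on $\mathbb H$ with $U\le Q$.

Write $Z_1=Z\cap\mathbb D$ and define

$$\kappa_\beta=-\lim_{s\to+\infty}sU(s).\tag{5.1}$$

For $\beta<2$ this gives $\kappa_\beta=\pi^{-1}\int_{-1}^1(1-|t|^\beta)dt=2\beta/\{\pi(\beta+1)\}$.

LEMMA 4. *The limit (5.1) exists, and $0<\kappa_\beta<\infty$.*

(i) *If $0<\kappa<\kappa_\beta$, there are $\eta>0$ and $R>1$ with the following property for every $m>0$. Let $D$ be holomorphic in $\mathbb H$ and continuous on $\overline{\mathbb H}$, with $|D|\le1$, and with $|D|\le e^{m(Q+\eta)}$ on $Z_1$. Then*
$$|D(z)|\le\exp\{-\kappa m\,\mathrm{Re}(1/z)\}\qquad(z\in\overline{\mathbb H},\ |z|=R).$$

(ii) *If $\kappa>\kappa_\beta$, there are $\lambda,c_B>0$, $\eta\in(0,1]$ and a real rational function $B$ such that $|B|\le1$ on $\overline{\mathbb H}$, $B(z)=1-c_B/z+O(z^{-2})$ at infinity, $\lambda c_B\le\kappa$, and*
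$$\lambda\log|B(z)|\le|z|^\beta-1-\eta\qquad(z\in Z).$$

PROOF. For $z\in\mathbb H$ and $\zeta\in\mathbb D$, let

$$\mathcal M(z,\zeta)=\frac1{2\,\mathrm{Re}\,\zeta}\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|,$$

interpreted as $\mathrm{Re}\{1/(z-\zeta)\}$ when $\mathrm{Re}\,\zeta=0$. From $|z+\bar\zeta|^2-|z-\zeta|^2=4\,\mathrm{Re}\,z\,\mathrm{Re}\,\zeta$ we get

$$\frac{\mathrm{Re}\,z}{|z+\bar\zeta|^2}\le\mathcal M(z,\zeta)\le\frac{\mathrm{Re}\,z}{|z-\zeta|^2}.\tag{5.2}$$

In particular, $\mathcal M$ is continuous with values in $(0,\infty]$. Let $\omega(z)=\pi^{-1}\int_{-1}^1\mathcal M(z,it)dt$ be the harmonic measure of $[-i,i]$. It is at least $1/2$ on $\mathbb D\cap\mathbb H$.

We claim that, for a positive measure $\mu$ on $\mathbb D$ that is symmetric under conjugation,

$$U(z)=-\int\mathcal M(z,\zeta)\,d\mu(\zeta).\tag{5.3}$$

For $\beta<2$ this is the definition of $U$. For $\beta=2$, the function $-2\omega$ is a subharmonic minorant of $Q$. Since $Q$ is continuous, the regularized supremum of all such minorants is again one. So $U$ exists and $-2\omega\le U\le Q$. By Poisson modification, $U$ is harmonic where $|z|>1$.

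By the Riesz decomposition, the nonnegative superharmonic function $-U$ is the sum of a Green potential and a nonnegative harmonic function; see Armitage and Gardiner (2001). The measure of the potential is carried by $\mathbb D$. The harmonic part is at most $2\omega$, so it is the Poisson integral of a measure on $[-i,i]$. This proves (5.3). By (5.2), $\mu$ is finite and $\kappa_\beta=\mu(\mathbb D)$, which is positive because $U\not\equiv0$.

(i) We have $m^{-1}\log|D|\le U+2\eta\omega$. For $\beta<2$ this follows from Poisson's inequality. For $\beta=2$ it holds because $m^{-1}\log|D|-2\eta\omega$ is a subharmonic minorant of $Q$. On $|z|=R$, (5.2) now gives

$$m^{-1}\log|D(z)|\le-\mathrm{Re}\,z\,\Big\{\frac{\kappa_\beta}{(R+1)^2}-\frac{4\eta}{\pi(R-1)^2}\Big\}.$$

For large $R$ and small $\eta$, the expression in braces is at least $\kappa/R^2$.

(ii) Fix a rational $\delta>0$ with $\kappa_\beta+11\delta\le\kappa$. There is an $s>0$ such that $U(z+s)\le Q(z)+\delta$ on $Z_1$. For $\beta=2$ this follows from $U\le Q$, and for $\beta<2$ from uniform convergence of the Poisson integral to its boundary values.

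Choose symmetric measures $\mu_j\to\mu$ weakly, each with finitely many atoms $\zeta\in\mathbb D\cap\mathbb H$ and with every $\mu_j(\{\zeta\})/(2\,\mathrm{Re}\,\zeta)$ rational. If $z_j\to z$ in $Z_1$, lower semicontinuity gives
$$\liminf_j\int\mathcal M(z_j+s,\zeta)d\mu_j(\zeta)\ge-U(z+s).$$
Also $|z/(z+2)|\le1/2$ on $\mathbb D$. By compactness, for some large $j$ we have $\mu_j(\mathbb D)\le\kappa_\beta+\delta$ and

$$-\int\mathcal M(z+s,\zeta)d\mu_j(\zeta)+5\delta\log\Big|\frac z{z+2}\Big|\le Q(z)-\delta\qquad(z\in Z_1).$$

Clearing denominators, the left side equals $\lambda\log|B(z)|$, where $B$ is a finite product of factors $z/(z+2)$ and $(z+s-\zeta)/(z+s+\bar\zeta)$. Expansion at infinity gives $\lambda c_B=\mu_j(\mathbb D)+10\delta\le\kappa$. Finally, $|B(z)|^\lambda e^{1-|z|^\beta}$ is continuous on $Z$, is less than 1 there, and tends to 0 at infinity. Its supremum is thus less than 1. This completes the proof.

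For the second constant, let $\mathcal S$ be the class of real, smooth functions on $[0,\infty)$ that decrease rapidly with all derivatives. Define the Hankel transform

$$\mathcal Hw(y)=\int_0^\infty J_0(2\sqrt{ay})\,w(a)\,da .$$

If $w$ is identified with the radial function $w(|\mathbf a|^2/2)$ on $\mathbb R^2$, then $\mathcal H$ is the unitary Fourier transform. It is therefore an involution of $\mathcal S$ and an isometry of $L^2(0,\infty)$. With $Iw(a)=\int_a^\infty w$, the power series of $J_0$ gives

$$(\mathcal Hw)'=-\mathcal H(Iw),\qquad(\mathcal Hw)^{(j)}(0)=\frac{(-1)^j}{j!}\int a^jw(a)da.\tag{5.4}$$

Set

$$C_{k,l,p}=\sup\Big\{\frac{g^{(l)}(0)}{\|g^{(k)}\|_p}:\ g=\mathcal Hv,\ 0\ne v\in C_c^\infty(1,\infty)\Big\}.\tag{5.5}$$

LEMMA 5. *We have $0<C_{k,l,p}<\infty$. Let $1/p+1/q=1$. For each $\delta>0$ there is a $w\in\mathcal S$, vanishing on $[1+\delta,\infty)$, such that $H=\mathcal Hw$ satisfies $\|H\|_q\le C_{k,l,p}+\delta$ and*

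$$H^{(j)}(0)=\delta_{j,k-l-1},\qquad0\le j<k.\tag{5.6}$$

*Moreover,*
$$C_{k,l,2}=\frac{(2k-l-1)!}{l!\,(k-l-1)!\,(2k-2l-1)^{1/2}}.\tag{5.7}$$

PROOF. For $H\in\mathcal S$, and $g$ in $\mathcal S$ or $\mathcal F$, integration by parts gives

$$\int_0^\infty Hg^{(k)}=\sum_{j<k}(-1)^{j+1}H^{(j)}(0)g^{(k-1-j)}(0)+(-1)^k\int_0^\infty H^{(k)}g.\tag{5.8}$$

If $H=\mathcal Hw$, $g=\mathcal Hv$, and the support of $w$ lies to the left of that of $v$, the last integral vanishes by (5.4) and the isometry. Choosing $w\in C_c^\infty(0,1)$ with the moments required by (5.6), we get $C_{k,l,p}\le\|H\|_q<\infty$. Positivity is clear.

The functional $g^{(k)}\mapsto(-1)^{k-l}g^{(l)}(0)$, defined for $g$ as in (5.5), has norm $C_{k,l,p}$. By the Hahn–Banach theorem it is represented by some $H_0\in L^q$ of that norm. For $p=\infty$ we extend within $C_0[0,\infty)$, so that $H_0$ is at first a finite measure.

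If $v=v_1^{(k)}$ with $v_1\in C_c^\infty(1,\infty)$, then $g^{(k)}=\mathcal Hv_1$ and $g^{(l)}(0)=0$. So the Fourier transform of $H_0$, regarded as a radial distribution on $\mathbb R^2$, is supported in $|\mathbf a|^2/2\le1$. Consequently $H_0$ equals its convolution with a Schwartz function. It is thus a smooth $L^q$ function with bounded derivatives.

Choose $\chi=\mathcal Hw_1$ with $w_1\in C_c^\infty(0,1)$ and $\chi(y)=1+O(y^k)$ at 0. Put $H_s(y)=H_0(y)\chi(sy)$. Then $H_s\in\mathcal S$, and $\mathcal HH_s$ vanishes beyond $(1+\sqrt s)^2$. Also $H_s\to H_0$ in $L^q$ as $s\downarrow0$, and $H_s^{(j)}(0)=H_0^{(j)}(0)$ for $j<k$. Apply (5.8) to $H_s$ and to $g$ as in (5.5), and let $s\downarrow0$. This gives

$$(-1)^{k-l}g^{(l)}(0)=\sum_{j<k}(-1)^{j+1}H_0^{(j)}(0)g^{(k-1-j)}(0).$$

By (5.4), the values $g(0),\dots,g^{(k-1)}(0)$ can be prescribed arbitrarily. Hence $H_0$ satisfies (5.6), and $H=H_s$ has the required properties for small $s$.

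For $p=2$, the two bounds just proved and the density of $C_c^\infty(0,1)$ show that $C_{k,l,2}$ is the least norm of a $w\in L^2(0,1)$ with the moments required by (5.6). With $j=k-l-1$, its square is $(j!)^2$ times the $j$-th diagonal entry of the inverse of the Hilbert matrix $(1/(i+i'+1))_{0\le i,i'<k}$. That entry is $(2j+1)\binom{k+j}{k-j-1}^2\binom{2j}j^2$ (Choi (1983)), which gives (5.7). This completes the proof.

THEOREM 3. *Under Assumption 2, as $n\to\infty$,*

$$\mathcal R_n(0)=C_{k,l,p}^2\,L^2\Big\{\kappa_\beta\,\gamma^{1/\beta}\big(\tfrac12\log n\big)^{1+1/\beta}\Big\}^{-2\rho}(1+o(1)).$$

PROOF. Let $\Gamma_s$ be the positively oriented boundary of $\{\mathrm{Re}\,\zeta<0,\ |\zeta|<s\}$. We use the formula

$$J_0(2\sqrt{ay})=\frac1{2\pi i}\oint e^{\zeta y-a/\zeta}\frac{d\zeta}\zeta,\tag{5.9}$$

in which the contour encircles 0. We take it to be $\Gamma_s$, indented to the right at 0. The indentation can be shrunk away whenever the integrand is bounded on it, and $|e^{-a/\zeta}|\le1$ there. For $\psi\in L^1(0,\infty)$ write $D_\psi(z)=\int_0^\infty e^{-Tzy}\psi(y)dy$.

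*Upper bound.* Fix $0<\kappa<\kappa_\beta$ and $\delta>0$. Take $\eta,R$ from Lemma 4(i) and $H$ from Lemma 5, and put $A=\kappa mT/(1+\delta)$. Applying (5.8) to $A^{-(k-l-1)}H(Ay)$ gives, for $f\in\mathcal F$,

$$|f^{(l)}(0)-\Lambda(f)|\le LA^{-\rho}\|H\|_q,\qquad\Lambda(\psi):=(-A)^{l+1}\int_0^\infty H^{(k)}(Ay)\psi(y)dy.\tag{5.10}$$

We claim that, for every $N$ and every complex $\psi\in L^1(0,\infty)$,

$$|\Lambda(\psi)|\le C_Nm^{-N}\max\Big\{\|\psi\|_1,\ e^{-\eta m}\sup_{Z_1}|D_\psi|e^{-mQ}\Big\}.\tag{5.11}$$

We may assume that the maximum equals 1, so that Lemma 4(i) applies to $D_\psi$. By (5.4), $H^{(k)}=\mathcal Hw_*$ for some $w_*\in\mathcal S$ vanishing on $[1+\delta,\infty)$. Insert (5.9) and integrate by parts $j+1$ times in $a$. The boundary terms are entire in $\zeta$ and contribute nothing. Integrating against $\psi$, we obtain

$$\int_0^\infty H^{(k)}(Ay)\psi(y)dy=\frac1{2\pi i}\int_0^{1+\delta}w_*^{(j+1)}(a)\oint_{\Gamma_s}\zeta^je^{-a/\zeta}D_\psi(-A\zeta/T)\,d\zeta\,da .$$

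Choose $s=RT/A\asymp1/m$ and put $z=-A\zeta/T$. On the straight part of $\Gamma_s$, $|e^{-a/\zeta}|=1$ and $|D_\psi|\le1$. On the arc, $|z|=R$ and $|e^{-a/\zeta}|\le\exp\{\kappa m\,\mathrm{Re}(1/z)\}$. Thus $|e^{-a/\zeta}D_\psi(z)|\le1$ on all of $\Gamma_s$, and $|\Lambda(\psi)|\le C_jA^{l+1}m^{-j-1}$. Since $A\asymp m^{1+1/\beta}$ and $j$ is arbitrary, (5.11) follows.

Apply the Hahn–Banach theorem in $L^1(0,\infty)\times C(Z_1)$. By (5.11), there is a complex measure $\nu$ on $Z_1$, of total variation at most $C_Nm^{-N}e^{-\eta m}$, such that for all $\psi$

$$\Big|\Lambda(\psi)-\int D_\psi e^{-mQ}d\nu\Big|\le C_Nm^{-N}\|\psi\|_1.$$

Define

$$\hat T=\mathrm{Re}\int_{Z_1}\hat De^{-mQ}d\nu,\qquad\hat D(z)=\frac{n^{-1}\sum_je^{-TzY_j}}{Ee^{-Tz\epsilon}}.$$

Then $E\hat D=D_f$. Also $\mathrm{Var}\,\hat D(z)\le n^{-1}e^{2m|z|^\beta}=e^{2mQ(z)}$ on $Z_1$. This is clear for $\beta<2$. For $\beta=2$ it follows from $X\ge0$ and $Ee^{-Tz\epsilon}=e^{mz^2}$.

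By Minkowski's inequality, the standard deviation of $\hat T$ is at most the total variation of $\nu$. Together with (5.10), this gives

$$\mathcal R_n(0)^{1/2}\le L(C_{k,l,p}+\delta)A^{-\rho}+O(m^{-N}).$$

Take $N>\rho(1+1/\beta)$, and then let $\delta\downarrow0$ and $\kappa\uparrow\kappa_\beta$.

*Lower bound: the perturbation.* Fix $\kappa>\kappa_\beta$ and $\delta\in(0,1)$, and take $B,\lambda,c_B,\eta$ from Lemma 4(ii). Put

$$N=\lceil\lambda m\rceil+2,\qquad A=c_BNT\le(\kappa+o(1))mT.$$

Let $g=\mathcal Hv$ be as in (5.5), with $\|g^{(k)}\|_p<1$ and $g^{(l)}(0)>0$. The function

$$G(\zeta)=\zeta^{-1}\int_0^\infty e^{-a/\zeta}v(a+1)da$$

is holomorphic for $\zeta\ne0$ and vanishes at infinity. Repeated integration by parts shows that $G$ and its derivatives are $O(|\zeta|^j)$, for every $j$, as $\zeta\to0$ in $\overline{\mathbb H}$. By (5.9),
$$g(y)=\frac1{2\pi i}\oint_{\Gamma_1}e^{-1/\zeta}G(\zeta)e^{\zeta y}d\zeta .$$
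Define the real function

$$g_n(y)=\frac1{2\pi i}\oint_{\Gamma_1}B_N(\zeta)G(\zeta)e^{\zeta y}d\zeta,\qquad B_N(\zeta)=B(c_BN\zeta)^N .$$

We have $B_N\to e^{-1/\zeta}$ locally uniformly on $\mathbb C\setminus\{0\}$. On the imaginary axis, $|B|\le1$ and $|B^{(j)}(z)|\le C|z|^{-j-1}$ for $j=1,2$. Hence $|B_N^{(j)}(\zeta)|\le C|\zeta|^{-2j}$ on $[-i,i]$ for $j\le2$. It follows that $B_NG$ and its first two derivatives converge boundedly on $\Gamma_1$. Since $|e^{\zeta y}|\le1$ on $\Gamma_1$ for $y\ge0$, two integrations by parts along this closed contour yield

$$\sup_{y\ge0}(1+y)^2|g_n^{(j)}(y)-g^{(j)}(y)|\to0,\qquad0\le j\le k.\tag{5.12}$$

For large $N$, the poles of $B_N$ lie inside $\Gamma_1$. Cauchy's formula for the exterior of $\Gamma_1$ then shows that $g_n$ has Laplace transform $B_NG$. Set $\psi(y)=(1-\delta)LA^{1/p-k}g_n(Ay)$ for $y\ge0$, and $\psi(y)=0$ for $y<0$. Then

$$D_\psi(z)=(1-\delta)LA^{1/p-k-1}B(z)^NG\big(z/(c_BN)\big),\qquad\int\psi=0.\tag{5.13}$$

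Take $f_0$ as in Section 4, with $x=0$ and $\|f_0^{(k)}\|_p\le\delta L$. By (5.12), $f_\pm=f_0\pm\psi\in\mathcal F$ for large $n$, and

$$\psi^{(l)}(0)=(1-\delta+o(1))LA^{-\rho}g^{(l)}(0).\tag{5.14}$$

*Lower bound: indistinguishability.* We show that $\int\psi_Y^2/f_{0,Y}=o(1/n)$. Use Lemma 4(ii) where $|z|^\beta\le3$, and $|B|\le1$ elsewhere, to get

$$|B(z)|^{N-2}e^{-m|z|^\beta}\le Ce^{-(1+\eta)m}e^{-|z|^\beta},\qquad z\in Z.\tag{5.15}$$

We have $\psi_Y^*(Tt)=D_\psi(it)e^{-m|t|^\beta}$. Differentiating twice removes at most two factors $B$ and introduces factors of polynomial size in $m$ and $|t|$. The singularities of the derivatives of $|t|^\beta$ at 0 are absorbed by the zero of $G$. So (5.13), (5.15) and Parseval's identity give

$$\int(1+y^2)^2\psi_Y(y)^2dy\le Cm^Ce^{-2(1+\eta)m}=o(1/n).$$

For $y\ge0$ we have $f_{0,Y}(y)\ge c(1+y^2)^{-2}$. If $\beta<2$, this also holds for $y<0$, because the stable density is bounded below by $c(1+|y|)^{-1-\beta}$.

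It remains to treat $\beta=2$ and $y<0$. There $f_{0,Y}(y)\ge c(1+|y|)^{-1}e^{-\gamma y^2/4}$. Invert the two-sided Laplace transform $D_\psi(z)e^{mz^2}$ of $\psi_Y$ along the line $z=s+it$, with $s=\gamma|y|/(4T)$. Since $2ms^2+Tsy=-\gamma y^2/8$, (5.15) gives

$$|\psi_Y(y)|\le Te^{-\gamma y^2/8}\int|D_\psi(z)|e^{-m|z|^2}dt\le CTe^{-\gamma y^2/8}e^{-(1+\eta)m}e^{-s^2}.$$

Hence the integral of $\psi_Y^2/f_{0,Y}$ over $y<0$ is again at most $Cm^Ce^{-2(1+\eta)m}$.

The $\chi^2$ divergences of the two sample laws from that under $f_0$ therefore tend to zero, so $d_n\to0$. By (4.2) and (5.14),

$$\liminf_{n\to\infty}\,(\kappa mT)^\rho\,\mathcal R_n(0)^{1/2}\ge(1-\delta)Lg^{(l)}(0).$$

Take the supremum over $g$, and let $\delta\downarrow0$ and $\kappa\downarrow\kappa_\beta$. This completes the proof of Theorem 3.

*Remark 3.* The constant is in closed form when $p=2$ and $\beta<2$. For standard Cauchy errors with $k=1$, $l=0$ and $p=2$, for instance,
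$$\mathcal R_n(0)\sim4\pi L^2(\log n)^{-2}.$$
We do not have closed forms for $\kappa_2$, or for $C_{k,l,p}$ when $p\ne2$. Unlike (2.3), the estimator that attains the exact constant is obtained by a nonconstructive argument.

*Remark 4.* The constant $\kappa_\beta$ jumps at $\beta=2$, because the light left tail of normal errors makes the Laplace transform of $f$ estimable off the imaginary axis. To see the jump, let $\beta=2$ and let $U_0$ be the Poisson integral of $Q(it)$. Then $U\le U_0$, while $U_0(s)=-1+4s/\pi+O(s^2)>Q(s)$ for small $s>0$. So $U_0-U$ is a nonzero, nonnegative superharmonic function, and its representing measure, as in (5.3), has positive mass. Combined with $U\ge-2\omega$, this gives

$$\lim_{\beta\uparrow2}\kappa_\beta=\frac4{3\pi}<\kappa_2\le\frac4\pi .$$
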